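# The Widest Cycle-Canceling Algorithm for Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call the residual capacity of a cycle its *width*. Sokkalingam, Ahuja and Orlin solve the minimum cost flow problem by canceling negative cycles whose width is at least a scaling parameter. We ask what happens if the parameter is dropped and a *widest* negative cycle is always canceled. With arbitrary tie-breaking, this rule can take exponentially many steps. We show that it becomes polynomial when ties are broken by a shortest path computation. Consider a network with $n$ nodes and $m$ arcs, of which $m'$ are capacitated, and let the finite capacities and initial arc flows be integers bounded by $U$. The algorithm solves $O(nm\log U)$ shortest path problems with nonnegative lengths. If the network has no parallel arcs and no zero-cost cycles, it solves $O(nm'+n^2\log U)$ of them.

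For large $n$ and $U\ge n^4$, the latter bound is tight on uncapacitated networks and on sparse networks. We construct uncapacitated instances, with at most $3n$ arcs and costs of $O(n)$ bits, that force $\Omega(n^2\log U)$ cancellations under every widest-cycle rule whose widths never increase. On these instances the scaling algorithm, whose cycles always have at least half the maximum width, cancels only $O(n\log U)$ cycles.

## 1. INTRODUCTION

A scaling algorithm for network flows often has a greedy counterpart with no scaling parameter. For maximum flows, the counterpart of capacity scaling is the widest augmenting path rule of Edmonds and Karp [1972], and both methods perform $O(m\log(nU))$ augmentations. For minimum cost flows, the counterpart of cost scaling is the minimum mean cycle rule of Goldberg and Tarjan [1989], for which Radzik and Goldberg [1994] obtained tight bounds.

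Sokkalingam, Ahuja and Orlin [1996] brought capacity scaling to the cycle-canceling method of Klein [1967]. Their algorithm cancels negative cycles of width at least $\Delta$, and halves $\Delta$ when none remains. Its greedy counterpart cancels a negative cycle of maximum width. On the usual circulation formulation of the maximum flow problem, this is the rule of Edmonds and Karp. Is the rule polynomial for general costs, and is it as good as scaling?

We are not aware of an earlier analysis of this rule for general costs. Shigeno, Iwata and McCormick [2000] survey the known canceling rules. Figure 1 places our results among the closest ones. The table assumes integer data and no parallel arcs, and $C$ bounds the magnitudes of the costs.

| No. | Negative cycle canceled | Reference | Number of cancellations |
|---|---|---|---|
| 1 | Minimum mean cost | Goldberg and Tarjan [1989]; Radzik and Goldberg [1994] | $O(nm\min\{\log(nC),m\})$ |
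| 2 | Widest, for maximum flows only | Edmonds and Karp [1972] | $O(m\log(nU))$ |
| 3 | Width at least $\Delta$, found by shortest paths | Sokkalingam, Ahuja and Orlin [1996] | $O(m\log(nU))$ |
| 4 | Widest, found by shortest paths | This paper | $O(nm\log U)$ |
| 5 | As in 4, with no zero-cost cycles | This paper | $O(nm'+n^2\log U)$; worst case $\Omega(n^2\log U)$ for $U\ge n^4$ |

**Figure 1. Bounds for several cycle selection rules.**

The earlier analyses do not carry over. Edmonds and Karp use the fact that a widest path closes a $1/m$ fraction of the optimality gap, whereas a widest negative cycle may improve the cost by a negligible fraction of the gap. The scaling analysis uses the fact that each arc is processed at most once for each value of $\Delta$, whereas the maximum width may take many nearly equal values.

This paper makes two contributions.

1. We prove that the widest-cycle rule is polynomial when its cycles are found by the shortest path procedure of Sokkalingam, Ahuja and Orlin. The bound does not depend on the magnitudes of the costs. The proof measures residual capacities in units of the current width and applies an integrality argument, which is valid even for real data.

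2. We prove a lower bound of $\Omega(n^2\log U)$, for large $n$ and $U\ge n^4$, for every widest-cycle rule whose widths never increase. It matches our upper bound on uncapacitated or sparse networks without parallel arcs or zero-cost cycles. It also shows that insisting on a widest cycle can require $\Omega(n)$ times as many cancellations as scaling, whose cycles are widest to within a factor of two.

Our subject is the behavior of the rule, and we do not improve the fastest running times for minimum cost flows (see Chen et al. [2022]). Sections 3 and 4 prove the upper bound, and Sections 5 to 7 prove the lower bound.

## 2. PRELIMINARIES

### Problem Statement

Let $G$ be a directed network without loops, with $n$ nodes and $m$ arcs. Each arc has a cost and a capacity, and $m'$ of the capacities are finite. Oppositely directed arcs are allowed and are not regarded as parallel. We are given a feasible flow for some supplies and demands, and we seek a feasible flow of minimum cost. We assume that the minimum is finite.

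Unless we say otherwise, the finite capacities and the initial arc flows are integers bounded by $U\ge2$. Logarithms have base two.

### Residual Arcs and Widths

Let $x$ be a feasible flow. An arc $a$ with cost $c_a$ and capacity $u_a$ gives two *residual arcs*. The forward one has cost $c_a$ and residual capacity $u_a-x_a$. The backward one has cost $-c_a$ and residual capacity $x_a$. We write $r(e)$ for the residual capacity of a residual arc $e$, and $\bar e$ for its reversal. The network $G(x,\Delta)$ consists of the residual arcs with $r(e)\ge\Delta$.

A *cycle* is a simple directed cycle of residual arcs, other than a pair $\{e,\bar e\}$. Its *width* is its smallest residual capacity. To *cancel* a cycle is to send around it an amount equal to its width. Let $\omega(x)$ be the largest width of a negative cost cycle, or zero if there is none. The flow $x$ is optimal exactly when $\omega(x)=0$ (Ahuja, Magnanti and Orlin [1993]).

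### Reduced Costs

Given node potentials $\pi$, the reduced cost of $e=(i,j)$ is $c^\pi_e=c_e-\pi(i)+\pi(j)$. The cost of a cycle equals its reduced cost. We use the following terms from Sokkalingam, Ahuja and Orlin [1996].

**Eligible Arc.** A residual arc $e$ is *eligible* if $r(e)>0$ and $c^\pi_e<0$. It is *$\Delta$-eligible* if, in addition, $r(e)\ge\Delta$.

Every negative cycle of positive width contains an eligible arc.

### Assumption

Our sharper upper bound uses the following assumption. We say explicitly when it is in force.

**Assumption 1.** *No cycle, of any width, has cost zero.*

A lexicographic perturbation of the costs enforces the assumption. The word "negative" then refers to the perturbed costs.

## 3. IDENTIFYING WIDEST CYCLES

We first recall, by a standard binary counter example, why ties must be broken with care. Take nodes $s,v_{n-3},\dots,v_0,t$ in this order, with an uncapacitated arc from each node to every later node. Arcs entering $v_j$ cost $2^j$, and arcs entering $t$ cost zero. One unit is to be sent from $s$ to $t$.

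There is one path of each cost $0,1,\dots,2^{n-2}-1$. The path of cost $i-1$ arises from that of cost $i$ by replacing its last internal node $v_j$ with $v_{j-1},\dots,v_0$. This change cancels one cycle of width one. No cycle is wider, since every cycle has a backward arc. Thus $2^{n-2}-1$ successive cancellations of widest negative cycles are possible, also after a small perturbation of the costs.

We therefore choose cycles by the procedure in Figure 2. It is a compact form of the procedure *find-valid-cycle* of Sokkalingam, Ahuja and Orlin, followed by an augmentation. We always apply it to an eligible arc $e=(p,q)$ of largest residual capacity, and we take that capacity as $\Delta$.

```
procedure process-arc(e = (p, q));
begin
    Δ := r(e);
    compute shortest path distances d(·) from q in G(x, Δ), giving
        each arc f the length max{0, c^π_f} (d = ∞ if unreachable);
    μ := min{d(p), −c^π_e};
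    π(i) := π(i) − min{d(i), μ} for every node i;
    if c^π_e < 0 then
    begin
        W := the shortest path from q to p, together with e;
        send Δ units of flow around W;
    end;
end;
```

**Figure 2. The procedure process-arc.**

The next lemma adapts their analysis. Part (a) concerns only arcs with residual capacity at least $\Delta$. Narrower arcs may become eligible, and this is what makes the algorithm hard to analyze.

**Lemma 1.** *Let $e$ be an eligible arc of largest residual capacity $\Delta<\infty$.*

*(a) Every arc that is $\Delta$-eligible after process-arc$(e)$ differs from $e$, and was $\Delta$-eligible before the call with at least the same residual capacity.*

*(b) If the procedure sends flow around $W$, then $W$ is a widest negative cycle and has width $\Delta$.*

**Proof.** Let $d'(i)=\min\{d(i),\mu\}$, and let $\pi'$ be the new potentials. Each arc $f=(i,j)$ of $G(x,\Delta)$ satisfies $d'(j)-d'(i)\le\max\{0,c_f^\pi\}$. Hence

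$$c_f^{\pi'}=c_f^\pi+d'(i)-d'(j)\ \ge\ \min\{0,c_f^\pi\}. \tag{1}$$

Also $c_e^{\pi'}=c_e^\pi+\mu\le 0$. If this is zero, the flow is unchanged and (a) follows from (1).

Otherwise $\mu=d(p)$, and (1) holds with equality along the shortest path from $q$ to $p$. All arcs of $W$ then have nonpositive new reduced costs, and that of $e$ is negative. So $W$ is a negative cycle of width $\Delta$. No negative cycle is wider, because each contains an eligible arc. This proves (b).

The augmentation saturates $e$. It increases residual capacities only on reversals of arcs of $W$, which have nonnegative new reduced costs. Together with (1), this proves (a). ♦

When $e$ is the only $\Delta$-eligible arc, all widest negative cycles contain $e$, and $W$ is a cheapest one among them.

## 4. WIDEST CYCLE-CANCELING ALGORITHM

Figure 3 gives the algorithm. The initial potentials exist because the optimum is finite. One may take $\pi=0$ if the uncapacitated arcs have nonnegative costs, and otherwise one Bellman–Ford computation suffices.

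```
algorithm widest-cycle-canceling;
begin
    let x be the given feasible flow;
    choose π so that no arc of infinite residual capacity is eligible;
    while some arc is eligible do
    begin
        select an eligible arc e of largest residual capacity;
        process-arc(e);
    end;
end;
```

**Figure 3. The widest cycle-canceling algorithm.**

If the algorithm stops, its flow is optimal. Consider its first $T$ iterations, including those that only change potentials. Let $\Delta_t$ be the value of $\Delta$ in iteration $t$, and let $r_t(e)$ be the residual capacity of $e$ at the start of that iteration. Lemma 1(a) gives $\Delta_1\ge\dots\ge\Delta_T$. Put $L=\log(\Delta_1/\Delta_T)$ and $\lambda_t=1-\Delta_t/\Delta_{t-1}$. Then

$$\sum_{t=2}^T\lambda_t\le\sum_{t=2}^T\ln(\Delta_{t-1}/\Delta_t)\le L. \tag{2}$$

**Height and Growth.** The *height* of $e$ in iteration $t$ is $h_t(e)=r_t(e)/\Delta_t$. If it is finite and $t\ge2$, the *growth* of $e$ in that iteration is

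$$\gamma_t(e)=\lambda_th_t(e)=r_t(e)\left(\frac1{\Delta_t}-\frac1{\Delta_{t-1}}\right).$$

**Return.** A *return* is a triple $(e,s,t)$ such that $e$ is selected in iterations $s<t$ and in no iteration between them. There are at least $T-2m$ returns.

**Lemma 2.** *Every return $(e,s,t)$ satisfies $\sum_{k=s+1}^t\gamma_k(e)\ge1$.*

**Proof.** We have

$$h_k(e)-h_{k-1}(e)=\frac{r_k(e)-r_{k-1}(e)}{\Delta_{k-1}}+\gamma_k(e),$$

and the fraction is $-1$, $0$ or $1$. Since $h_s(e)=h_t(e)=1$, the sum in the lemma is an integer. Its terms are nonnegative, so it suffices to find a positive term.

Let $k$ be the first iteration with $\Delta_k=\Delta_t$. Apply Lemma 1(a) backward from iteration $t$. It shows that $e$ is $\Delta_t$-eligible at the start of iteration $k$ and is not selected in iterations $k,\dots,t-1$. Therefore $s<k$, $r_k(e)>0$ and $\lambda_k>0$. ♦

**Lemma 3.** *The sum of $\gamma_t(e)$ over all pairs $(e,t)$ with $h_t(e)\le4n$ is at most $8nmL$. Under Assumption 1, it is at most $(2m+8n^2)L+2m'(4n+1)$.*

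**Proof.** The first bound follows from (2). For the second, we divide the pairs into three cases.

*Case 1: $h_t(e)\le1$.* By (2), these pairs contribute at most $2mL$.

*Case 2: $h_t(e)>1$ and $h_t(\bar e)>1$.* Neither $e$ nor $\bar e$ is eligible, so both have reduced cost zero. For fixed $t$, the corresponding arcs of $G$ form a forest by Assumption 1. Fewer than $2n$ residual arcs are therefore in this case in each iteration, and the total contribution is at most $8n^2L$.

*Case 3: $h_t(e)>1$ and $h_t(\bar e)\le1$.* The underlying arc has finite capacity $u=r_t(e)+r_t(\bar e)\le(4n+1)\Delta_t$. Fix $e$, and let $t^*$ be the last iteration in which it is in this case. Its contribution is at most

$$u\sum_{t=2}^{t^*}\left(\frac1{\Delta_t}-\frac1{\Delta_{t-1}}\right)\le\frac{u}{\Delta_{t^*}}\le4n+1.$$

There are at most $2m'$ such residual arcs. ♦

We now count the returns. Call $(e,s,t)$ *long* if $\Delta_t<\Delta_s/2$. Each residual arc has at most $L$ long returns, so there are at most $2mL$ in all.

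Call $(e,s,t)$ *busy* if at least $2n$ iterations between $s$ and $t$ increase $r(e)$. An iteration increases at most $n$ residual capacities, so at most $T/2$ returns are busy.

In any other return, $r(e)$ starts at $\Delta_s$ and is increased at most $2n-1$ times, each time by at most $\Delta_s$. Hence $h_k(e)\le2n\Delta_s/\Delta_t\le4n$ for $s<k\le t$. Distinct returns involve disjoint sets of pairs $(e,k)$, so by Lemma 2 the number of these returns is at most the sum in Lemma 3.

Adding the three counts and solving for $T$ gives

$$T\le4m+(4m+16nm)L \tag{3}$$

in general, and

$$T\le4m+(16n+4)m'+(8m+16n^2)L \tag{4}$$

under Assumption 1.

For integer data, $1\le\Delta_T\le\Delta_1\le U$. Each iteration takes $O(m+n\log n)$ arithmetic operations with the shortest path algorithm of Fredman and Tarjan [1987]. This gives our upper bound.

**Theorem 1.** *Suppose the finite capacities and initial flows are integers bounded by $U$. The widest cycle-canceling algorithm cancels only widest negative cycles, and it finds an optimal flow in $O(nm\log U)$ iterations of $O(m+n\log n)$ operations each. If Assumption 1 holds and there are no parallel arcs, it performs $O(nm'+n^2\log U)$ iterations.*

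Inequalities (3) and (4) also hold for real data. In an infinite execution, $\Delta_t$ therefore decreases geometrically and the flows converge. The limit is optimal, because $\omega(x)\le\Delta_t$ at the start of iteration $t$.

## 5. MONOTONE RUNS AND OSCILLATORS

Our lower bound applies to a larger class of algorithms.

**Monotone Run.** A run of the cycle-canceling method is *monotone* if it cancels only widest negative cycles, their widths never increase, and it stops only at an optimal flow.

The algorithm of Section 4 produces a monotone run. The following lemma lets us prescribe the course of every monotone run without identifying its cycles.

**Lemma 4.** *Suppose Assumption 1 holds. Let $x^0,x^1,\dots$ be feasible flows and $w_1>w_2>\dots$ positive numbers. Suppose that, for each $k$, the vector $(x^k-x^{k-1})/w_k$ is integral and*

$$\omega(x^{k-1})\le w_k,\qquad \omega(x^k)<w_k.$$

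*Then every monotone run from $x^0$ visits $x^1,x^2,\dots$ in order, and all cycles canceled between $x^{k-1}$ and $x^k$ have width $w_k$.*

**Proof.** Suppose the run is at $x^{k-1}$. Follow it as long as it cancels cycles of width $w_k$. This stretch may be empty. It is finite, because there are finitely many cycles and the cost is bounded below. By monotonicity it ends at a flow $x$ with $\omega(x)<w_k$.

The difference $x^k-x$ is $w_k$ times an integral circulation. If it is nonzero, flow decomposition gives a cycle in $G(x,w_k)$ whose reversal lies in $G(x^k,w_k)$. By Assumption 1, one of these two cycles is negative, a contradiction. ♦

We next describe a six-arc network that will supply cancellations at prescribed widths. Driving augmentations by a linear recurrence is an old idea. Queyranne [1980] used it to show that the widest augmenting path rule need not terminate on real data.

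**Oscillator.** An *oscillator from $p$ to $q$* has two nodes $s,s'$ of its own and the uncapacitated arcs

$$e_0=(p,s),\quad e_1=(p,s'),\quad e_2=(s,s'),\quad e_3=(s,q),\quad e_4=(s',q),\quad e_5=(s',s).$$

For $0\le i\le5$, the *base cost* of $e_i$ is $64+2^i$. Other arc indices are read modulo six.

Let $f_{-1}>f_0>f_1>\dots$ be positive numbers satisfying

$$f_{i-1}=f_i+f_{i+4}. \tag{5}$$

In *state $i$*, the arcs $e_i,e_{i+1},\dots,e_{i+5}$ carry the flows

$$f_{i-1},\quad 0,\quad f_i,\quad f_{i+1},\quad f_{i+2},\quad f_{i+3}.$$

*Step $i$* subtracts $f_i$ from $e_i$ and $e_{i+2}$ and adds $f_i$ to $e_{i+1}$. By (5), it leads from state $i$ to state $i+1$. The following facts can be read off from the definition.

**Property 1.**

*(a) The second largest flow in state $i$ is $f_i$.*

*(b) If $i\not\equiv1\pmod 3$, step $i$ changes the flow by a circulation. If $i\equiv1\pmod3$, it preserves the balance at $s$ and $s'$ and reduces by $f_i$ both the flow leaving $p$ and the flow entering $q$.*

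Now identify $p$ with $q$. The resulting three-node network satisfies Assumption 1, because a nonempty signed sum of distinct base costs is not divisible by 64.

Every negative cycle in this network has at least two backward arcs. Indeed, a cycle with two arcs is entirely forward or entirely backward, and a triangle with at most one backward arc costs at least $65+66-96>0$. Thus $\omega\le f_i$ in state $i$, and Lemma 4 applies to the sequence of states.

For real data, we may take $f_i=\theta^i$, where $\theta\in(0,1)$ solves $\theta+\theta^5=1$. For integer data, we read backward the Padovan numbers

$$(F_0,\dots,F_4)=(2,3,4,5,7),\qquad F_k=F_{k-1}+F_{k-5}.$$

They are strictly increasing, and induction gives

$$F_k\le2^{k+1},\qquad F_{k+3}>2F_k. \tag{6}$$

These two choices show that the dependence on $U$ cannot be removed.

**Theorem 2.** *There is an uncapacitated three-node network satisfying Assumption 1 on which every monotone run is infinite for a suitable real initial flow, and has $\Omega(\log U)$ cancellations for suitable integer initial flows bounded by $U$.*

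## 6. A NETWORK OF CELLS

In this section we prescribe a sequence of flow changes on $O(N)$ uncapacitated arcs, where $N\ge3$ is a parameter. In Section 7, these changes will force $\Omega(N^2)$ cancellations while the width falls by a factor of two.

The idea is as follows. Sending $w$ units along a path, and later withdrawing $w-d$ units, leaves $d$ units on the path. If this is done about $w/d$ times at once, every arc of the path is left with about $w$ units, although the width has hardly changed. A path through $N$ small gadgets can then cause $N$ separate cancellations. We obtain the many simultaneous augmentations from the cancellations of a second, slower chain of gadgets, which is driven by a third, and so on.

### Cells and Chains

**Cell.** A *cell* has three nodes $v,v',z$ of its own, a *base* $z^-$, and six arcs. Four of the arcs are

$$\alpha=(z^-,v),\qquad\beta=(v,z),\qquad\beta'=(z,v'),\qquad\alpha'=(v',z^-).$$

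The other two are its *taps*: an arc $\tau$ leaving $v$ and an arc $\tau'$ entering $v'$. We use the same letters for the flows on these arcs.

**Safe Cell.** A cell is *safe at $w$* if each of the three pairs $\{\alpha,\tau\}$, $\{\beta,\beta'\}$ and $\{\alpha',\tau'\}$ contains an arc with flow at most $w$.

**Chain.** Fix a root node $o$. A *chain* is a sequence of cells in which the first has base $o$, and each later cell has as its base the node $z$ of its predecessor. The last node $z$ is the *top*. The arcs $\alpha,\beta$ form the *up path* from $o$ to the top. The arcs $\beta',\alpha'$ form the *down path* back to $o$.

Set

$$D=8N^2,\qquad \sigma_0=8N,\qquad\sigma_{j+1}=(2^j+2)\sigma_j,\qquad H_j=\lceil8D/\sigma_j\rceil,$$

and let $J\ge0$ be the largest index with $\sigma_{J+1}\le D$. Since $\sigma_j\ge3^j\sigma_0$, we have

$$H_j\le 8N\le\sigma_j\quad\text{and}\quad H_j\le9N/3^j\qquad(0\le j\le J). \tag{7}$$

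We use chains $0,\dots,J$, each divided into *groups* of consecutive cells.

- Chain 0 is one group of $N$ cells. Both taps of each cell are attached to $o$.
- Chain $j\ge1$ has $2^{j+1}$ groups of $H_{j-1}$ cells each. In an odd-numbered group, each $\tau$ enters $o$ and each $\tau'$ leaves the top of chain $j-1$. In an even-numbered group, each $\tau$ enters that top and each $\tau'$ leaves $o$.

By (7), the number of cells is at most $N+54N\sum_{j\ge1}(2/3)^j=109N$.

### Moves, Ticks and Periods

We regard the width $w$ as a clock that runs *downward* from $10D$ to $5D$.

**Move.** A *move* at an integer time $w$ adds $w\varphi$ to the arc flows, where $\varphi$ is an integral vector. Simultaneous moves are added together.

**Tick.** The moves need not conserve flow. A *tick* $(p,q,w)$ accounts for an imbalance in $\varphi$, at time $w$, equal to that of a unit flow from $p$ to $q$. In Section 7, each tick will be supplied by one oscillator.

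**Pulse and Burst.** A *pulse* of duration $d$ on a directed path consists of an opening move $+1$ on the path at some time $w$ and a closing move $-1$ at time $w-d$. It leaves $d$ additional units on the path and never takes a flow below its earlier value. Two ticks account for it. A *burst* of chain $j$ consists of $H_j$ identical pulses on its whole up path or its whole down path.

**Period.** A *$j$-period* is a time interval of length $\sigma_{j+1}$, divided into $2^j+2$ *slots* of length $\sigma_j$. We place $P_J=\lfloor D/\sigma_{J+1}\rfloor$ consecutive $J$-periods in $[7D,8D]$, starting at time $8D$. For $j\ge1$, each of the last $2^j$ slots of a $j$-period is a $(j-1)$-period.

The number $P_j$ of $j$-periods satisfies $P_{j-1}=2^jP_j$. Also $P_J\ge D/(2\sigma_{J+1})$ and $P_0\le D/\sigma_1\le N$. Since $\prod_{j\ge0}(1+2^{1-j})\le\exp(4)<55$, we obtain

$$P_0\ \ge\ \frac N2\prod_{j=0}^J\frac{2^j}{2^j+2}\ \ge\ \frac N{110},\qquad\sum_{j=0}^J P_j\le2N. \tag{8}$$

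**Lemma 5.** *Let chain $j$ have $\Gamma$ groups, and let $\eta_1,\dots,\eta_\Gamma\in[6D,8D]$ be integers with $|\eta_g-\eta_{g+1}|\le\sigma_j$. Choose either path of the chain. Within one slot of length $\sigma_j$, we can add $\eta_g$ to the arcs of this path in group $g$, for all $g$, using one burst and at most $\Gamma$ other pulses. The burst opens at the start of the slot and has positive duration.*

**Proof.** All pulses open at the start of the slot, and those of duration zero are omitted. For each $g<\Gamma$, use a pulse of duration $|\eta_g-\eta_{g+1}|$. Put it on groups $1,\dots,g$ if $\eta_g>\eta_{g+1}$, and on groups $g+1,\dots,\Gamma$ otherwise.

Every group now lacks the same amount $Y$. Since $\Gamma\sigma_j\le2\sigma_{j+1}\le2D$, we have $4D\le Y\le8D$. Write $Y=H_jd+d'$ with integers $d,d'$ and $0\le d'<H_j$. The inequalities $H_j\le\sigma_j\le D$ and $8D\le H_j\sigma_j$ give $1\le d\le\sigma_j$ and $d'<\sigma_j$. A burst of duration $d$ and one pulse of duration $d'$ on the whole path supply $Y$. ♦

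We call this operation *charging* the path.

### The Moves in a Period

We define the moves for chains $0,1,\dots,J$ in that order. In each of its periods, a chain will have one burst on its up path in the first slot, and one on its down path in the second slot.

Consider a $j$-period starting at time $t$. We assign to each group $g$ an opening time $a_g$ and a closing time $a_g'$.

- For $j=0$, these are the start and the end of the third slot.
- For $j\ge1$, consider the $i$-th $(j-1)$-period inside the present period. Group $2i-1$ receives the opening and closing times of its up burst, and group $2i$ receives those of its down burst.

The offset $t-a_g$ is the same in every $j$-period. Moreover,

$$0<a_g-a_g'\le\sigma_j,\qquad|a_g'-a_{g+1}'|\le\sigma_j. \tag{9}$$

The last inequality holds because successive closing times lie alternately in the first and second slots of adjacent $(j-1)$-periods, each of length $\sigma_j$.

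Let $\rho_g$ be the closing time of group $g$ in the preceding $j$-period. In the first $j$-period, put $\rho_g=a_g$. The period consists of four steps.

1. In the first slot, charge the up path with $\eta_g=a_g-\rho_g+t-\sigma_j$. At the end of the slot, at time $t-\sigma_j$, make the move $-1$ on the whole up path.
2. In the second slot, charge the down path with $\eta_g=a_g'$.
3. At time $a_g$, in each cell of group $g$, make the move that is $-1$ on $\beta,\beta'$ and $+1$ on $\tau,\tau'$.
4. At time $a_g'$, in each cell of group $g$, make the move that is $+1$ on $\beta$ and $-1$ on $\alpha',\tau,\tau'$.

Lemma 5 applies in Step 2 by (9). In Step 1 we have $-D\le a_g-\rho_g\le0$, so $\eta_g\in[6D,8D]$. In the first period, these $\eta_g$ are all equal. In a later period, $a_g-\rho_g$ is a number independent of $g$ plus the preceding value of $a_g-a'_g$. Hence Lemma 5 applies in Step 1 as well.

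Fix a cell and drop the subscript $g$. Let $\xi$ be the sum of its durations $a-a'$ in earlier periods, and put $\xi'=\xi+a-a'$. These durations belong to disjoint intervals in $[7D,8D]$, so $0\le\xi<\xi'\le D$. Figure 4 gives the flows in the cell.

| | $\alpha$ | $\beta$ | $\beta'$ | $\alpha'$ | $\tau=\tau'$ |
|---|---|---|---|---|---|
| Start | $\rho+\xi-4D$ | $\rho$ | $4D-\xi$ | $0$ | $\xi$ |
| After Step 1 | $a+\xi-4D$ | $a$ | $4D-\xi$ | $0$ | $\xi$ |
| After Step 2 | $a+\xi-4D$ | $a$ | $a'+4D-\xi$ | $a'$ | $\xi$ |
| After Step 3 | $a+\xi-4D$ | $0$ | $4D-\xi'$ | $a'$ | $a+\xi$ |
| After Step 4 | $a'+\xi'-4D$ | $a'$ | $4D-\xi'$ | $0$ | $\xi'$ |

**Figure 4. Flows in a cell during one period. The last row is the first row of the next period.**

Finally, we load and unload the cells by moves on single arcs. All cells start empty.

- In $[9D,10D]$, pulses give $\alpha$ and $\beta$ their starting values for the first period.
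- In $[8D,9D]$, pulses do the same for $\beta'$.
- In $[6D,7D]$, pulses raise $\alpha$ and $\beta$ to $12D$. Two moves of $-1$ at time $6D$ empty each of them.
- In $[5D,6D]$, pulses raise $\beta',\tau,\tau'$ to $10D$. Two moves of $-1$ at time $5D$ empty each of them.

Each of these stages needs at most twelve pulses per arc. We call the entire sequence of moves the *schedule*.

**Lemma 6.** *The schedule starts and ends with zero flow, and it has the following properties.*

*(a) At every time $w$ at which no move occurs, all flows are nonnegative and every cell is safe at $w$.*

*(b) A list of $O(N)$ ticks accounts exactly for all imbalances.*

*(c) At $2P_0$ distinct times, the total move is $\pm1$ on each of the $2N$ taps of chain 0.*

**Proof.** For (a), nonnegativity follows from Figure 4 and the definition of a pulse. The following table lists, for each stage, one arc of each pair whose flow is at most $w$.

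| Stage | Reason for safety |
|---|---|
| $9D<w<10D$ | $\tau=\tau'=\beta'=0$ |
| $8D<w<9D$ | $\tau=\tau'=0$ and $\beta\le8D$ |
| From the end of Step 1 until Step 3 | $\tau,\tau'\le D$ and $\beta=a\le w$ |
| Between Steps 3 and 4 | $\alpha\le5D$, $\beta=0$ and $\alpha'=a'\le w$ |
| All other times with $6D<w<8D$ | $\tau,\tau'\le D$ and $\beta'\le4D$ |
| $5D<w<6D$ | $\alpha=\beta=\alpha'=0$ |

For (b), Step 3 conserves flow at the cell's own nodes. It delivers one unit to the head of $\tau$ and draws one unit from the tail of $\tau'$. In chain 0 these two nodes coincide. In chain $j\ge1$, the burst of chain $j-1$ that opens at the same time carries exactly the $H_{j-1}$ units of the group from the former node to the latter.

In the same way, the imbalance of Step 4 at the outer ends of the taps cancels against the closing of that burst. The remaining imbalance of Step 4 in each cell is that of a unit flow from $z^-$ to $z$. Over a group, it telescopes to a single tick. Thus the bursts of chains $0,\dots,J-1$ require no ticks of their own.

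Apart from its bursts, a $j$-period with $\Gamma\le2^{j+1}$ groups needs at most $4\Gamma$ ticks for pulses, one for the last move of Step 1, and $\Gamma$ for Step 4. This is at most $12\cdot2^j$. By (8), the total is at most

$$12\sum_{j=0}^J2^jP_j=12\Big(P_0+\sum_{j=1}^JP_{j-1}\Big)\le36N.$$

The bursts of chain $J$ need $4H_JP_J$ ticks. The choice of $J$ gives $P_J<2^{J+1}+2$, so by (7) this is at most $144N$. Loading and unloading need $O(1)$ ticks per cell.

Part (c) holds at the opening and closing times of the single group of chain 0. ♦

## 7. A MATCHING LOWER BOUND

For each tick $(p,q,w)$ in Lemma 6(b), attach an oscillator from $p$ to $q$. The resulting network is uncapacitated and has $O(N)$ nodes. It has no parallel arcs, and it has at most three times as many arcs as nodes.

Call each cell and each oscillator a *block*. Number the blocks by listing the cells of chain 0 in order, then those of chain 1, and so on, with the oscillators last. The nodes owned by a block meet only arcs of that block and of later blocks.

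In each cell, give $\alpha,\tau,\alpha',\tau',\beta,\beta'$ the base costs $1,2,4,8,16,32$, respectively. The cost of an arc in block $i$ is $512^i$ times its base cost.

**Lemma 7.** *The network satisfies Assumption 1. If every cell is safe at $w$ and every oscillator has at most one arc with flow above $w$, then $\omega(x)\le w$.*

**Proof.** Let $W$ be a cycle, and let $i$ be the last block from which it uses an arc. The signed sum of the base costs of its arcs in this block is a nonzero integer. The base costs of any block sum to at most 447, so all earlier blocks together cost less than $512^i$. Hence the cost of $W$ is nonzero and has the sign of that sum.

Suppose that $W$ is negative. Identify all nodes not owned by block $i$. The arcs of $W$ in this block then split into cycles, one of which is negative.

If the block is an oscillator, this cycle has at least two backward arcs, as shown in Section 5. One of them has residual capacity at most $w$.

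If the block is a cell, the cycle either consists of $\alpha$ and $\tau$, or consists of $\alpha'$ and $\tau'$, or passes through $z$. In the first two cases, both arcs must be backward. In the third case, $\beta$ and $\beta'$ are traversed in the same direction, and this direction is backward because $16+32>1+2+4+8$. In every case, safety gives an arc of $W$ with residual capacity at most $w$. ♦

We now repeat the schedule $K$ times on the same network. Put $f_i=F_{3K+4-i}$ for $-1\le i\le3K+4$. These numbers satisfy (5), and (6) gives $f_i>2f_{i+3}$. Let a clock $\Delta$ run downward, and prescribe the following changes.

- For $k=0,\dots,K-1$, the cells execute the schedule with all times and flows multiplied by $f_{3k+1}$. The time ranges $[5Df_{3k+1},10Df_{3k+1}]$ are disjoint, and the cells are empty outside them.
- The oscillator of the tick $(p,q,w)$ has all its flows multiplied by $w$. It starts in state 0 and performs step $i$ at time $wf_i$.

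We stop after the changes at time $5Df_{3K-2}$. Since $5D\le w\le10D$, each oscillator performs step $3K-2$ and does not perform step $3K+1$. We define the supplies and demands so that the initial flow is feasible.

The oscillator steps that change node balances are exactly the steps $3k+1$ with $0\le k<K$. Such a step occurs at time $\Delta=wf_{3k+1}$ and withdraws $\Delta$ units of flow from $p$ to $q$, by Property 1(b). At the same time, the corresponding tick of repetition $k$ sends $\Delta$ units from $p$ to $q$ through the cells. Hence the changes at any time $\Delta$ add up to $\Delta$ times an integral circulation, and all prescribed flows are feasible.

At a time $\Delta$ when nothing changes, every cell is safe at $\Delta$ by Lemma 6(a). By Property 1(a), the second largest flow in each oscillator equals the time of its next step, which is below $\Delta$. Lemma 7 therefore gives $\omega(x)\le\Delta$. This also holds just after the last change.

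Taking $\Delta$ arbitrarily close to each time of change, from above and from below, gives the two inequalities required in Lemma 4. Consequently, every monotone run visits all the prescribed flows.

Now consider one of the times in Lemma 6(c), in any repetition. The flow changes by $\Delta$ on $2N$ arcs incident to $o$. Each cycle canceled at this time has width $\Delta$ and uses at most two arcs incident to $o$. At least $N$ cycles are therefore canceled. By (8), the whole run has at least

$$2P_0NK\ \ge\ KN^2/55$$

cancellations.

It remains to choose the parameters. Given a large $n$, take $N=\Theta(n)$ so that the network has at most $n$ nodes, and add isolated nodes. By (6), the initial flows are at most $10Df_{-1}\le80N^2\,2^{3K+6}$. All flows, supplies and demands of the initial instance are thus $O(n^38^K)$. For $U\ge n^4$, take $K=\lfloor(\log U)/15\rfloor$. Then $n^38^K\le U^{19/20}$, so these data are bounded by $U$ when $n$ is large. We have proved the following theorem.

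**Theorem 3.** *For all sufficiently large $n$ and every $U\ge n^4$, there is an uncapacitated instance with $n$ nodes and at most $3n$ arcs on which every monotone run cancels $\Omega(n^2\log U)$ cycles. The instance has no parallel arcs and satisfies Assumption 1. Its costs are positive integers of $O(n)$ bits, and its supplies, demands and initial flows are integers bounded by $U$.*

Together, Theorems 1 and 3 determine the worst case for uncapacitated networks and for sparse networks.

**Theorem 4.** *Let $n$ be sufficiently large and $U\ge n^4$. Consider networks without parallel arcs that satisfy Assumption 1 and have $O(n)$ capacitated arcs, with integer finite capacities and initial flows bounded by $U$. On this class, the worst-case number of cancellations of the widest cycle-canceling algorithm is $\Theta(n^2\log U)$, and no rule producing monotone runs has a smaller order of growth.*

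On the instances of Theorem 3, the scaling algorithm of Sokkalingam, Ahuja and Orlin cancels $O(m\log(nU))=O(n\log U)$ cycles. In its $\Delta$-scaling phase, each canceled cycle has width at least $\Delta$, while $\omega(x)\le2\Delta$. Giving up a factor of two in width thus saves a factor of $\Omega(n)$ in cancellations.

We have not determined whether the term $nm'$ is needed for dense capacitated networks. Nor do we know whether Theorem 3 extends to polynomially bounded costs, or to tie-breaking rules that let the width increase.
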